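# Age of Information in a Two-hop Network with Priorities: A Short Exact Derivation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vikhrova et al. studied a relay with exponential service that feeds a server with general service times, where relayed updates have non-preemptive priority over direct ones. Their main result gives the transforms and means of the delay, the peak age and the age of both flows. Its derivation uses nine cases and an approximation. We obtain all these quantities exactly from one balance equation and one time reversal. The model is unchanged: Poisson sources, infinite buffers and stable queues in steady state, with finite second service moments for the means. Some of the original formulas are false as printed, so the result is proved in corrected form. We also show how the original expressions follow from their approximation, and prove that the mean peak age bounds the mean age of each flow from above.

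## I. Introduction

The *Age of Information* (AoI) at a monitor is the time since the newest update it holds was generated. The *Peak Age of Information* (PAoI) is the value of this age just before a delivery. Both depend on the joint law of a packet's delay and the gap separating it from its predecessor. That law becomes hard to find when packets cross several queues and compete with other traffic.

Vikhrova et al. [1] consider a network with both features. Priority packets cross an M/M/1 relay and then share a second node with non-priority packets. The main result of [1] consists of the Laplace–Stieltjes Transforms (LSTs) of the system delay, PAoI and AoI of each class, together with their means or bounds on them. The derivation treats six cases for priority packets, with eight fourfold integrals, and three cases for non-priority packets. It also approximates what a packet finds at the second node after its predecessor has gone.

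This paper gives a derivation with no case analysis and no approximation. At the second node we follow the time since the last arrival of a class jointly with the unfinished work. The pair satisfies a linear balance equation, whose unknown boundary term is found by making one coefficient vanish. At the relay we reverse time, which turns its whole contribution into two independent exponential variables.

The formulas of [1] cannot all be proved as printed. Its priority PAoI transform does not equal one at the origin. Its non-priority PAoI transform, presented as exact, can give the wrong mean, and its lower bound on the priority AoI can fail. What we prove is the exact form of the result, for the same model and the same general service distributions.

Section II reviews earlier work, and Section III sets out the model and the standard facts we use. Section IV contains the proofs and the comparison with [1]. Section V gives a numerical example, and Section VI concludes.

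## II. Related works

Inoue et al. [2] express the AoI distribution through those of the delay and the PAoI. Like [1], we use this relation. The delay distributions in a single priority queue are classical [3], and Xu and Gautam [4] obtain the mean PAoI in such queues.

For two exponential nodes without cross traffic, the mean AoI is due to Kam et al. [5]; see also [6, Theorem 2]. Chiariotti et al. [7] find the PAoI distribution of the M/M/1–M/M/1 and M/M/1–M/D/1 tandems by conditioning on four cases. These tandem models have no priorities.

The work closest in method is that of Inoue and Takine [8], who solve the multi-source First Come First Served (FCFS) M/GI/1 queue using the double transform of the transient workload. Our equations (4) and (6) are a stationary form of the calculation in their Lemma 2. The stationary form needs no transient result, and it also applies to the waiting time of priority packets.

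The other ideas are classical too. The balance equation is an instance of Miyazawa's rate conservation law [9]. Viewing low-priority services as server vacations is familiar from Kella and Yechiali [10]. The reversal is Reich's argument for the independence of delays in tandem queues [11], [12], which we apply to two consecutive packets. We know of no earlier exact solution of the model in [1].

## III. System model

Priority packets (class 1) and non-priority packets (class 2) are generated by independent Poisson processes of rates $\lambda_1,\lambda_2>0$. Class 1 first visits an FCFS node with exponential service of rate $\mu$. Class 2 goes directly to the second node. That node serves each class in order of arrival and gives class 1 non-preemptive priority. Buffers are infinite, and all service times are independent of each other and of the sources.

At the second node, class $j$ has an arbitrary service distribution with LST $\beta_j$, mean $b_j\in(0,\infty)$ and second moment $b_j^{(2)}$. With the notation of Table I, we assume throughout that $\rho_{11}<1$, $\rho<1$ and the system is stationary.

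**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\rho_j=\lambda_jb_j$, $\rho=\rho_1+\rho_2$ | Loads at the second node |
| $\rho_{11}=\lambda_1/\mu$, $\theta=\mu-\lambda_1$ | Load and spare capacity of the first node |
| $\beta(s)=\mu/(\mu+s)$ | LST of service at the first node |
| $\tilde\beta_j(s)=(1-\beta_j(s))/(b_js)$ | LST of residual service, with $\tilde\beta_j(0)=1$ |
| $T_{11},T_{12}$; $\tau_{11},\tau_{12}$ | Priority delays at the two nodes; their LSTs |
| $T_j,A_j,\Delta_j$; $\tau_j,\alpha_j,\delta_j$ | System delay, PAoI and AoI of class $j$; their LSTs |

The PAoI $A_{j,i}$ runs from the generation of packet $i-1$ of class $j$ to the delivery of packet $i$. Hence $\mathbb E[A_j]=1/\lambda_j+\mathbb E[T_j]$. Between the deliveries of these two packets, $e^{-s\Delta_j(t)}$ integrates to $(e^{-sT_{j,i-1}}-e^{-sA_{j,i}})/s$. Deliveries have rate $\lambda_j$, which gives the relation of [2]:

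$$\delta_j(s)=\frac{\lambda_j}{s}\big(\tau_j(s)-\alpha_j(s)\big),\qquad s>0.\tag{1}$$

Let $\kappa_j(z)=z-\lambda_j(1-\beta_j(z))$ for $z\ge0$. Its derivative lies in $[1-\rho_j,1]$, so it has an inverse $\phi_j$ on $[0,\infty)$, and

$$s\le\phi_j(s)\le\frac{s}{1-\rho_j},\qquad \phi_j'(0)=\frac1{1-\rho_j}.\tag{2}$$

We use four standard facts.

- **Reversibility** [11], [12]. The stationary M/M/1 queue-length process has the same law when time is reversed. In particular its output is Poisson, so the second node receives two independent Poisson streams. The delay at the first node has LST $\tau_{11}(s)=\theta/(\theta+s)$.
- **Poisson arrivals see time averages (PASTA)** [13]. The state of the second node just before an arrival of either class has the time-stationary law.
- **Busy periods** [3]. A server that starts with work $x$ and receives only the priority stream empties after a time with LST $e^{-x\phi_1(s)}$. In the notation of [1], $\phi_1(s)=s+\lambda_1-\lambda_1\gamma(s)$, where $\gamma$ is the LST of the priority busy period.
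- **Rate conservation** [9]. Let $f(t)$ be stationary and bounded, with jumps at a finite rate and a bounded derivative between them. Then the mean derivative and the mean sum of jumps per unit time add up to zero. This is the identity $\mathbb E[f(1)-f(0)]=0$.

## IV. Analysis

We follow three quantities at the second node:

- $U_j$, the time since the last class-$j$ arrival at this node;
- $V$, the total unfinished work;
- $W$, the remaining work of the packet in service plus the work of all waiting priority packets.

Thus $W$ is the time that an arriving priority packet would wait. For $u\ge0$ put

$$a_j(u)=\mathbb E\big[e^{-uU_j};\ \text{the node is idle}\big],\qquad a_j(0)=1-\rho .$$

Let $k$ be the class other than $j$. Take $X=V$ with either $j$, or $X=W$ with $j=1$. Then $X$ falls at unit rate while the node is busy and is zero while it is idle. At a class-$j$ arrival, $U_j$ is reset to zero and $X$ grows by a class-$j$ service time.

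The only other jumps add a class-$k$ service time to $X$, independent of the current value of $(U_j,X)$. They occur when a class-$k$ packet *arrives* if $X=V$, and when it *starts service* if $X=W$. In either case their rate is $\lambda_k$. Write $\mathbb E_k$ for the average just before these jumps. If zero service times make events coincide, we count them one after another.

Apply rate conservation to $f=e^{-uU_j-zX}$, where $u,z\ge0$. The mean derivative is $(z-u)\mathbb E[f]-za_j(u)$. By PASTA, class-$j$ arrivals contribute $\lambda_j(\beta_j(z)\mathbb E[e^{-zX}]-\mathbb E[f])$. The other jumps contribute $-\lambda_k(1-\beta_k(z))\mathbb E_k[f]$. The three terms sum to zero, so

$$(u+\lambda_j-z)\,\mathbb E[f]=\lambda_j\beta_j(z)\,\mathbb E[e^{-zX}]-za_j(u)-\lambda_k(1-\beta_k(z))\,\mathbb E_k[f].\tag{3}$$

First let $X=V$, for which PASTA gives $\mathbb E_k[f]=\mathbb E[f]$. With $K_j(u,z)=\mathbb E[e^{-uU_j-zV}]$ and $v(z)=\mathbb E[e^{-zV}]$, equation (3) reads

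$$\big(u+\lambda_j-\kappa_k(z)\big)K_j(u,z)=\lambda_j\beta_j(z)v(z)-za_j(u).\tag{4}$$

At $u=0$ this is the Pollaczek–Khinchine formula

$$\big(\kappa_k(z)-\lambda_j+\lambda_j\beta_j(z)\big)v(z)=(1-\rho)z.\tag{5}$$

At $z=\phi_k(u+\lambda_j)$ the left side of (4) vanishes. Substituting $v(z)$ from (5), we find

$$a_j(u)=(1-\rho)\,\frac{\lambda_j\beta_j(\phi_k(u+\lambda_j))}{u+\lambda_j\beta_j(\phi_k(u+\lambda_j))}.\tag{6}$$

### A. Priority packets

*a) Second node.* Let $J(u,z)=\mathbb E[e^{-uU_1-zW}]$, so that $\tau_{12}(z)=\beta_1(z)J(0,z)$ by PASTA. A non-priority service starts only when $W$ has reached zero. Therefore (3) with $X=W$ becomes

$$(u+\lambda_1-z)J(u,z)=\lambda_1\tau_{12}(z)-z\,h(u,z),\qquad h(u,z)=a_1(u)+r(u)\tilde\beta_2(z),\tag{7}$$

where $r(u)=\rho_2\mathbb E_2[e^{-uU_1}]$. We make the same two substitutions as before. Setting $u=0$ gives the classical formula

$$\tau_{12}(z)=\frac{\beta_1(z)\,h(0,z)}{1-\rho_1\tilde\beta_1(z)},\qquad h(0,z)=1-\rho+\rho_2\tilde\beta_2(z).\tag{8}$$

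Setting $z=u+\lambda_1$ removes the left side of (7) and gives

$$r(u)=\frac{1}{\tilde\beta_2(u+\lambda_1)}\left(\frac{\lambda_1\tau_{12}(u+\lambda_1)}{u+\lambda_1}-a_1(u)\right).\tag{9}$$

Equations (6)–(9) determine $h$ explicitly.

*b) First node.* Let a typical priority packet $i$ leave the first node at time $0$, and let packet $i-1$ leave it at time $-U$. Now run this node backwards in time. It is again an FCFS M/M/1 queue. Each packet keeps its two endpoints, because within a busy period both the order of arrivals and the order of departures are reversed.

In the reversed queue, packet $i$ arrives at time $0$ and leaves at time $T_{11}$. Packet $i-1$ arrives next, at time $U$. It leaves at time $\max(U,T_{11})+S$, where $S$ is its service time in the reversed queue. The delay $T_{11}$ depends only on the work that packet $i$ finds and on its own service. Hence $T_{11}$, $S$ and the reversed arrivals after time $0$ are mutually independent.

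In forward time, this says that packet $i-1$ was generated at time $-\max(U,T_{11})-S$. The reversed arrivals after $0$ are the priority arrivals at the second node before $0$. Together with the class-2 arrivals and the second-node service times, they determine $(U,T_{12})$, since later priority packets cannot delay packet $i$. Consequently

$$T_1=T_{11}+T_{12},\qquad A_1=S+\max(U,T_{11})+T_{12},\tag{10}$$

where $S\sim\mathrm{Exp}(\mu)$, $T_{11}\sim\mathrm{Exp}(\theta)$ and the pair $(U,T_{12})$ are independent.

*c) Both nodes.* By PASTA, $\mathbb E[e^{-uU-sT_{12}}]=\beta_1(s)J(u,s)$. For fixed $x\ge0$,

$$\mathbb E\big[e^{-s\max(x,T_{11})}\big]=e^{-sx}-\frac{s}{\theta+s}\,e^{-(s+\theta)x}.$$

Thus (10) gives

$$\alpha_1(s)=\beta(s)\beta_1(s)\Big[J(s,s)-\frac{s}{\theta+s}J(s+\theta,s)\Big].\tag{11}$$

In (7), the coefficients of these two values of $J$ are $\lambda_1$ and $\mu$. Substitute them, use $\beta(s)\big(1-\rho_{11}s/(\theta+s)\big)=\tau_{11}(s)$, and apply (1). This proves the first half of the result.

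**Theorem 1.** *In the stable stationary system of Section III, let $\tau_{12}$ and $h$ be given by (6)–(9), and put*

$$g(s)=\beta(s)\Big[h(s,s)-\frac{\rho_{11}s}{\theta+s}\,h(s+\theta,s)\Big].$$

*Then, for $s>0$,*

$$\tau_1(s)=\tau_{11}(s)\tau_{12}(s),\tag{12}$$

$$\alpha_1(s)=\beta_1(s)\Big[\tau_1(s)-\frac{s}{\lambda_1}g(s)\Big],\tag{13}$$

$$\delta_1(s)=\rho_1\tilde\beta_1(s)\tau_1(s)+\beta_1(s)g(s).\tag{14}$$

For the averages, write $R=(\lambda_1b_1^{(2)}+\lambda_2b_2^{(2)})/2$ and $m(u)=h(u,0)=a_1(u)+r(u)$.

**Corollary 1.** *If in addition $R<\infty$, then*

$$\mathbb E[T_1]=\frac1\theta+b_1+\frac{R}{1-\rho_1},\qquad \mathbb E[A_1]=\mathbb E[T_1]+\frac1{\lambda_1},\tag{15}$$

$$\mathbb E[\Delta_1]=\mathbb E[T_1]+\sigma-\frac{\rho_{11}}{\theta}\big(1-\rho_1-m(\theta)\big),\tag{16}$$

*where*

$$\sigma=\frac{1-\rho_1}{\lambda_1\beta_1(\lambda_1)}-\frac{1-\rho}{\lambda_1}\Big[\frac1{\beta_1(\phi_2(\lambda_1))}-\frac1{\beta_1(\lambda_1)}\Big]\Big[\frac1{\tilde\beta_2(\lambda_1)}-1\Big].\tag{17}$$

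*Moreover,*

$$\mathbb E[T_1]+\sigma-\frac{\rho_{11}(1-\rho_1)}{\theta}\le\mathbb E[\Delta_1]\le\mathbb E[T_1]+\sigma\le\mathbb E[A_1].\tag{18}$$

*The two ends of (18) differ by $O(\lambda_1)$ as $\lambda_1\to0$ with the other parameters fixed.*

*Proof.* Differentiating (12) at zero gives (15). By (8), we can rewrite (14) as

$$\delta_1(s)=\tau_1(s)+\beta_1(s)\big[g(s)-\tau_{11}(s)h(0,s)\big].$$

The bracket vanishes at zero. Since $1/\theta-1/\mu=\rho_{11}/\theta$, its derivative there is $m'(0)+\rho_{11}(m(0)-m(\theta))/\theta$. As $m(0)=1-\rho_1$, this gives (16) with $\sigma=-m'(0)$.

To evaluate $\sigma$, put $q=u+\lambda_1$ and $w(u)=\lambda_1\beta_1(q)/(u+\lambda_1\beta_1(q))$. Equation (8) gives $\lambda_1\tau_{12}(q)/q=w(u)h(0,q)$. Hence, by (9),

$$m(u)=(1-\rho_1)w(u)+\big[(1-\rho)w(u)-a_1(u)\big]\Big[\frac1{\tilde\beta_2(q)}-1\Big].$$

The first bracket vanishes at $u=0$. Also $w'(0)=-1/(\lambda_1\beta_1(\lambda_1))$ and $a_1'(0)=-(1-\rho)/(\lambda_1\beta_1(\phi_2(\lambda_1)))$. This gives (17).

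The definitions of $a_1$ and $r$ as expectations show that $0\le m(\theta)\le m(0)$, which proves the first two inequalities in (18). Both brackets in (17) are nonnegative, by (2) and $\tilde\beta_2\le1$. Since $\beta_1(\lambda_1)\ge1-\rho_1$, we get $\sigma\le1/\lambda_1$, the third inequality.

As $\lambda_1\to0$, both brackets are $O(\lambda_1)$ and $\beta_1(\lambda_1)=1-\rho_1+O(\lambda_1^2)$. Thus $\sigma=1/\lambda_1+O(\lambda_1)$, and $\rho_{11}/\theta=O(\lambda_1)$ as well. ∎

### B. Non-priority packets

A non-priority packet that finds work $V$ starts service once this work, and all priority work arriving meanwhile, has been cleared. Given $(U_2,V)$ at its arrival, its waiting time therefore has LST $e^{-V\phi_1(s)}$. Its PAoI is $U_2$ plus its delay, so PASTA gives

$$\tau_2(s)=\beta_2(s)\,v(\phi_1(s)),\qquad \alpha_2(s)=\beta_2(s)\,K_2(s,\phi_1(s)).$$

Put $\gamma_2(s)=\beta_2(\phi_1(s))$. Since $\kappa_1(\phi_1(s))=s$, equation (4) reduces to

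$$\lambda_2K_2(s,\phi_1(s))=\lambda_2\gamma_2(s)\,v(\phi_1(s))-\phi_1(s)\,a_2(s).$$

Inserting (5) and (6), and then applying (1), proves the second half of the result.

**Theorem 2.** *In the stable stationary system of Section III, for $s>0$,*

$$\tau_2(s)=\frac{(1-\rho)\phi_1(s)\beta_2(s)}{s-\lambda_2+\lambda_2\gamma_2(s)},\tag{19}$$

$$\alpha_2(s)=\gamma_2(s)\tau_2(s)-\frac{(1-\rho)\phi_1(s)\beta_2(s)\,\gamma_2(s+\lambda_2)}{s+\lambda_2\gamma_2(s+\lambda_2)},\tag{20}$$

$$\delta_2(s)=\tau_2(s)-\frac{(1-\rho)\phi_1(s)\beta_2(s)}{s+\lambda_2\gamma_2(s+\lambda_2)}.\tag{21}$$

**Corollary 2.** *If in addition $R<\infty$, then*

$$\mathbb E[T_2]=b_2+\frac{R}{(1-\rho)(1-\rho_1)},\qquad \mathbb E[A_2]=\mathbb E[T_2]+\frac1{\lambda_2},\tag{22}$$

$$\mathbb E[\Delta_2]=\mathbb E[T_2]+\frac{1-\rho}{(1-\rho_1)\lambda_2\gamma_2(\lambda_2)}\le\mathbb E[A_2].\tag{23}$$

*Proof.* Differentiate (19) and (21) at zero, using $\phi_1(0)=0$ and (2). For the inequality, (2) gives $\gamma_2(\lambda_2)\ge1-b_2\phi_1(\lambda_2)\ge(1-\rho)/(1-\rho_1)$. ∎

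### C. Relation to the original formulas

The proofs are complete. We now recover the expressions of [1] from the approximation made there.

Consider a class-$j$ packet that reaches the second node a time $U$ after its predecessor. Let $\Psi$ be the time for which the predecessor blocks its class, counted from its arrival at that node. The LST of $\Psi$ is $\psi_1=\tau_{12}$ for class 1 and $\psi_2(s)=v(\phi_1(s))\gamma_2(s)$ for class 2. If $U<\Psi$, the packet waits $\Psi-U$. Otherwise, [1] assigns it an independent wait with LST

$$\nu_1=1-\rho_2+\rho_2\tilde\beta_2\qquad\text{or}\qquad\nu_2=1-\rho_1+\rho_1\tilde\gamma,$$

where $\tilde\gamma$ is the LST of the residual priority busy period. This treats the other class as stationary, although we have conditioned on $U>\Psi$.

The gap $U$ is exponential and independent of $\Psi$. One integration shows that, under this approximation, the joint LST of the gap and the wait is

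$$\hat J_j(u,z)=\lambda_j\Big[\frac{\psi_j(z)-\psi_j(q)}{q-z}+\frac{\nu_j(z)\psi_j(q)}{q}\Big],\qquad q=u+\lambda_j.\tag{24}$$

Three substitutions now give the transforms that [1] inserts into (1).

- The product $\tau_{11}(s)\beta_1(s)\hat J_1(0,s)$ is the priority delay transform [1, (21)].
- The product $\beta_2(s)\hat J_2(s,s)$ is the non-priority PAoI transform [1, (29)].
- Replacing $J$ by $\hat J_1$ in (11) gives the priority PAoI transform [1, (20)], after two corrections inside its bracket. There, $\beta_1$ should read $\beta$, and the term $\beta(s)(\tau_{12}(s)-\tau_{12}(s+\lambda_1))$ is missing. As printed, the transform equals $\tau_{12}(\lambda_1)<1$ at $s=0$.

The lower bound [1, (25)] also has to be replaced. Let $R<\infty$ and $\lambda_1\to0$. Then

$$\tau_{12}(\lambda_1)=h(0,\lambda_1)=1-\lambda_1\big(b_1+\lambda_2b_2^{(2)}/2\big)+o(\lambda_1).$$

Substituting this, the printed bound minus $\mathbb E[A_1]$ tends to $1/\mu-1-\lambda_2b_2^{(2)}/2$. The limit is positive for a slow enough relay, whereas $\mathbb E[\Delta_1]\le\mathbb E[A_1]$. The exact value (16) and the bounds (18) take its place.

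## V. Selected numerical results

Take exponential service times of mean one at both nodes, as in [1], and let $\lambda_1=\lambda_2=3/8$. Then $\phi_1(3/8)=\phi_2(3/8)=1/2$, $\sigma=217/96$ and $m(\theta)\approx0.1484$. Table II evaluates the two corollaries. For the priority class, (18) gives $5.68<\mathbb E[\Delta_1]<6.07$.

**Table II. Mean values from Corollaries 1 and 2**

| Class | System delay | AoI | PAoI |
|---|---|---|---|
| Priority | 3.800 | 5.774 | 6.467 |
| Non-priority | 5.800 | 7.400 | 8.467 |

This example shows that [1, (29)] is not exact. For class 2 we have $\mathbb E[\Psi]=32/5$, $\psi_2(\lambda_2)=1/3$ and $-\nu_2'(0)=24/25$. The mean of that transform is therefore

$$1+\frac{32}5+\frac13\Big(\frac83+\frac{24}{25}\Big)=\frac{1937}{225}\approx8.609 .$$

The true mean is $1/\lambda_2+\mathbb E[T_2]=127/15\approx8.467$, a value that needs only the classical mean delay.

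As a check on (16), let $\lambda_2\to0$ and let priority service at the second node be exponential with rate $\mu_2$. Then $m(u)=(1-\rho_1)\lambda_1\mu_2/\big((u+\lambda_1)(u+\mu_2)\big)$, and (16) becomes

$$\mathbb E[\Delta_1]=\frac1{\lambda_1}+\frac1\mu+\frac1{\mu_2}+\frac{\rho_{11}^2}{\mu-\lambda_1}+\frac{\rho_1^2}{\mu_2-\lambda_1}+\frac{\rho_{11}\rho_1}{\mu+\mu_2-\lambda_1}.$$

This is the known mean age of two exponential queues in tandem [6, Theorem 2].

## VI. Conclusions

The balance equation (3) and the decomposition (10) determine the stationary delay, PAoI and AoI of both classes in the two-hop network of [1]. They replace the original case analysis and remove its approximation. When the service times have finite second moments, they also give exact means and show that the mean PAoI bounds the mean AoI of each class.

Service at the second node may have any distribution with finite positive mean. Exponential service at the relay is essential to the reversal, and longer chains of relays are not treated here.

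## References

[1] O. Vikhrova, F. Chiariotti, B. Soret, G. Araniti, A. Molinaro and P. Popovski, "Age of information in multi-hop networks with priorities," arXiv:2009.12657, 2020. Equation numbers refer to the arXiv version.

[2] Y. Inoue, H. Masuyama, T. Takine and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, no. 12, pp. 8305–8324, 2019.

[3] R. W. Conway, W. L. Maxwell and L. W. Miller, *Theory of Scheduling*. Addison-Wesley, 1967, ch. 8.

[4] J. Xu and N. Gautam, "Peak age of information in priority queueing systems," arXiv:1906.12278.

[5] C. Kam, J. P. Molnar and S. Kompella, "Age of information for queues in tandem," in *Proc. IEEE MILCOM*, 2018.

[6] F. Miguelez, U. Ayesta, J. Doncel and M. D. Ugarte, "On the age of information in single-server queues with aged updates," arXiv:2506.19648, 2025.

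[7] F. Chiariotti, O. Vikhrova, B. Soret and P. Popovski, "Peak age of information distribution for edge computing with wireless links," arXiv:2004.05088, 2020.

[8] Y. Inoue and T. Takine, "Exact analysis of the age of information in the multi-source M/GI/1 queueing system," arXiv:2404.05167, 2024.

[9] M. Miyazawa, "Rate conservation laws: a survey," *Queueing Systems*, vol. 15, pp. 1–58, 1994.

[10] O. Kella and U. Yechiali, "Priorities in M/G/1 queue with server vacations," *Naval Research Logistics*, vol. 35, pp. 23–34, 1988.

[11] E. Reich, "Waiting times when queues are in tandem," *Ann. Math. Statist.*, vol. 28, pp. 768–773, 1957.

[12] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979, chs. 1–2.

[13] R. W. Wolff, "Poisson arrivals see time averages," *Operations Research*, vol. 30, pp. 223–231, 1982.
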